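\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Separable Convex Optimization with Linear Ascending Constraints in Three Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of Padakandla and Sundaresan minimizes a separable convex function of $L$ variables under linear ascending constraints in at most $L$ iterations, each of which solves up to $L$ scalar water-filling equations. Later decomposition methods use $O(\log L)$ iterations. A randomized algorithm is described that always returns the exact optimum after three iterations and solves $O(L)$ equations in expectation. It needs no condition on the slopes and allows two-sided bounds on the partial sums. Three is the least possible number, because two iterations take $\Theta(L\sqrt{\log\log L})$ equations. For every fixed number of iterations, the optimal number of equations and their optimal total size are determined up to constant factors, with and without randomization.
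\end{abstract}

\section{Problem description}
\label{sec:problem}

We are given $L\ge2$ cost functions $g_1,\dots,g_L$ with the following properties:
\begin{itemize}
\item $g_m$ is a continuous map from a compact interval $X_m$ into $(-\infty,+\infty]$, finite in the interior of $X_m$;
\item $g_m$ is strictly convex where it is finite.
\end{itemize}
Write $Y_l:=y_1+\dots+y_l$. The task is to minimize $G(y):=\sum_{m=1}^L g_m(y_m)$ subject to
\begin{equation}
\label{eqn:constraints}
y_m\in X_m\quad(1\le m\le L),\qquad A_l\le Y_l\le B_l\quad(0\le l\le L),
\end{equation}
where $A_l,B_l$ are real, $A_0=B_0=0$ and $A_L=B_L$. We assume that some feasible point has finite cost. There is then a unique minimizer $y^*$.

The problem of Padakandla \& Sundaresan \cite{PS}, which comes from the design of communication systems \cite{VA}, has only the lower bounds $A_l$. It is the case $X_m=[0,\min(\beta_m,A_L+1)]$ and $B_l=A_L+1$ for $0<l<L$, with $g_m$ extended to the end of its domain by continuity. Their main theorem assumes that the costs are differentiable, that their slopes at the origin are ordered, and that certain roots exist. It states that their algorithm finds $y^*$ in at most $L$ iterations. One iteration solves a batch of up to $L$ scalar equations, none of which depends on the solution of another. We ask how many such iterations are needed.

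The slope condition was removed by D'Amico, Sanguinetti \& Palomar \cite{DSP}, and smoothness by Akhil \& Sundaresan \cite{AS}. Wang \cite{Wang} solves only $L$ equations, one after another. The decomposition of Vidal, Jaillet \& Maculan \cite{VJM}, extended to two-sided bounds by Vidal, Gribel \& Jaillet \cite{VGJ}, has $1+\lceil\log_2L\rceil$ levels of independent subproblems. It solves $O(L)$ equations, with $O(L\log L)$ terms in all. This is the smallest iteration count we know of for a method that solves $O(L)$ equations. In the scaling method of Hochbaum \cite{Hoch}, the number of phases grows with the required accuracy.

We show that three iterations and $O(L)$ equations suffice. We also find the optimal cost for every fixed number $k$ of iterations. Each entry below is both an upper and a lower bound, up to a factor that depends only on $k$.
\begin{equation}
\label{eqn:table}
\renewcommand{\arraystretch}{1.35}
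\begin{array}{l|l|l}
 & \text{number of equations} & \text{total number of terms}\\ \hline
\text{randomized, } k=1 & L^2 & L^3\\
\text{randomized, } k=2 & L\sqrt{\log\log L} & L^{9/5}\\
\text{randomized, } k\ge3 & L & L^{1+1/((3/2)^k-1)}\\
\text{deterministic, } k\ge1 & L^{1+1/(2^k-1)} & L^{1+2/k}
\end{array}
\end{equation}
These bounds concern calls to an exact equation solver, the primitive used in \cite{PS,Wang,VJM}. They are not bounds on sequential running time, and the two columns are attained with different parameters.

Several of our tools are borrowed. The clipped recursion (\ref{eqn:PQ}) is the kind of dynamic program used for total variation problems \cite{KPR}. Locating an unknown parameter among a batch of roots is Megiddo's parametric search \cite{Meg}, and narrowing its range by sampling crossings is used in slope selection \cite{Mat}. The exponent $1/(2^k-1)$, the growing blocks and the use of Tur\'an's theorem come from parallel maximum finding \cite{Val,HH}. The lower bounds proved there do not transfer directly, since our algorithms receive real numbers and may evaluate the costs freely. For homogeneous quadratic costs without box constraints, the one-sided problem is the convex hull of a sorted point set \cite{Vei}. With linear work, that problem has PRAM algorithms running in time $O(\log\log L)$ \cite{BSV} and, with randomization, $O(\log^*L)$ \cite{GG}. Those results concern straight lines and a different cost model.

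Section \ref{sec:main} states the algorithm and the results, Section \ref{sec:examples} illustrates them, and Section \ref{sec:proofs} contains the proofs.

\section{The Main Results}
\label{sec:main}

We first fix notation. ``Increasing'' and ``decreasing'' are meant in the weak sense, and $\ii{i}{j}:=\{i,\dots,j\}$.
\begin{itemize}
\item For real $\theta$, let $H_m(\theta)$ be the minimizer of $g_m(y)-\theta y$ over $X_m$. Put $H_m(-\infty):=\min X_m$ and $H_m(+\infty):=\max X_m$. The function $H_m$ is continuous and increasing on $[-\infty,+\infty]$. For differentiable $g_m$ it is the inverse of $g_m'$, truncated to $X_m$.

\item Let $F_{ij}:=\sum_{m=i+1}^jH_m$. An \emph{equation} $e$ has the form $F_{ij}(\theta)=c$. Its \emph{size} $d(e):=j-i$ is its number of terms. Its \emph{root} is the least $\theta\in[-\infty,+\infty]$ with $F_{ij}(\theta)\ge c$, or $+\infty$ if there is none. An \emph{iteration} submits a batch of equations and then receives all their roots.

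\item Let $\pi_l$ be the projection onto $[A_l,B_l]$. Define functions of $\theta$ by $P_0:=0$, $Q_L:=A_L$ and
\begin{equation}
\label{eqn:PQ}
P_m:=\pi_m(P_{m-1}+H_m),\qquad Q_{m-1}:=\pi_{m-1}(Q_m-H_m),\qquad \phi_m:=P_{m-1}+H_m-Q_m .
\end{equation}
All are continuous. The $P_l$ and $\phi_m$ are increasing, and the $Q_l$ are decreasing. The \emph{level} $\lambda_m$ is the least $\theta$ with $\phi_m(\theta)\ge0$. Thus $L$ evaluations at a point $\theta$ decide, for every $m$, whether $\lambda_m\le\theta$. Lemma \ref{lem:levels} shows that the levels exist and that $y_m^*=H_m(\lambda_m)$.

\item A finite set $T=\{\theta_1<\dots<\theta_n\}$ of reals cuts $[-\infty,+\infty]$ into the \emph{windows} $[-\infty,\theta_1]$, $(\theta_1,\theta_2],\dots,(\theta_n,+\infty]$. A \emph{piece} is a maximal interval $\ii{u+1}{v}$ of indices whose levels lie in one window. We call $u,v$ the \emph{ends} of the piece, and write $a<b$ for the endpoints of its window. By Lemma \ref{lem:levels}(b), the order of the neighbouring windows reveals $Y_u^*$ and $Y_v^*$.

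\item The algorithm marks some of the bounds $A_l,B_l$ as \emph{active}. A \emph{candidate} is a pair of active bounds $C_i,C_j$ on the same side ($C=A$ or $C=B$) with $u<i<j<v$ for some piece. We identify it with the equation $F_{ij}(\theta)=C_j-C_i$.

\item The \emph{reduced problem} of a piece has the variables $y_{u+1},\dots,y_v$ and the intervals $[H_m(a),H_m(b)]$ in place of $X_m$. The sums $Y_u,Y_v$ are fixed at $Y_u^*,Y_v^*$. Inactive bounds are replaced by values too distant to be attained. After subtracting $Y_u^*$, this is a problem of the form (\ref{eqn:constraints}). Its functions are denoted by $\tilde H_m$ and $\tilde\phi_m$.
\end{itemize}

\begin{algorithm}
\label{alg:main}
The parameters are $k\ge1$ and sampling probabilities $p_t(e)$ for $1\le t<k$.
\begin{itemize}
\item \textbf{Step 1: Initialization.} Set $T\leftarrow\emptyset$, so that there is one piece. Make all bounds with $0<l<L$ active.
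\item \textbf{Step 2: Iterations $t=1,\dots,k-1$.}
\begin{itemize}
\item[(a)] Select each candidate $e$ independently with probability $p_t(e)$. Solve the selected equations and add their finite roots to $T$.
\item[(b)] Find the new pieces, and deactivate the bounds at their ends.
\item[(c)] As long as some candidate violates
\begin{equation}
\label{eqn:straddle}
F_{ij}(a)<C_j-C_i<F_{ij}(b),
\end{equation}
deactivate one of its two bounds. If the left inequality fails, take $A_j$ when $C=A$ and $B_i$ when $C=B$. Otherwise take $A_i$ or $B_j$, respectively.
\end{itemize}
\item \textbf{Step 3: Iteration $k$.} In each piece, list $(u,Y_u^*)$, $(v,Y_v^*)$, and $(l,C_l)$ for every active bound $C_l$. For any two entries $(i,c),(j,c')$ with $i<j$, solve $F_{ij}(\theta)=c'-c$.
\item \textbf{Step 4: Output.} For each $m$, find the least $\theta$ with $\tilde\phi_m(\theta)\ge0$ among $-\infty$ and the roots of Step 3. Output $\tilde H_m(\theta)$.
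\end{itemize}
\end{algorithm}

We use three sampling rules. Put $\rho_r:=(3/2)^r$ and $w:=L^{1/(\rho_k-1)}$.
\begin{itemize}
\item \textbf{Rule I} ($k=3$). Take $p_1(e)=d(e)^{-2}$ and $p_2(e)=d(e)^{-1}$.
\item \textbf{Rule II} ($k=2$). Let $\ell(d)$ be the least of the numbers $2,4,16,256,\dots$, each the square of the last, that is at least $d$. Let $S$ be the number of values taken by $\ell$ on $\ii{1}{L}$. Take $p_1(e)=1/\big(\sqrt S\,\ell(d(e))\big)$.
\item \textbf{Rule III} (any $k$). With $r=k-t$, put $\nu_t:=\lceil4w^{\rho_r/2}\rceil$ and $p_t:=2^{-r}w^{1-\rho_r}$. Rank the active bounds on each side of each piece from left to right. Take $p_t(e)=p_t$ if the ranks of the two bounds of $e$ differ by at most $\nu_t$, and $p_t(e)=0$ otherwise.
\end{itemize}

Our main result is the following. The constants in Theorems \ref{thm:main} and \ref{thm:det} are absolute.

\begin{thm}
\label{thm:main}
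Whatever its random choices, Algorithm \ref{alg:main} outputs $y^*$ after $k$ iterations. Apart from solving equations, it needs $O(kL\log L)$ evaluations of the $H_m$. Moreover:
\begin{itemize}
\item with Rule I it takes three iterations and solves $O(L)$ equations in expectation;
\item with Rule II it takes two iterations and solves $O(L\sqrt{\log\log L})$ equations in expectation;
\item with Rule III its equations have expected total size $O\big(L^{1+1/((3/2)^k-1)}\big)$.
\end{itemize}
For $k=1$ it solves $O(L^2)$ equations.
\end{thm}

\begin{thm}
\label{thm:det}
For every $k\ge1$, a deterministic algorithm finds $y^*$ in $k$ iterations with $O(L^{1+1/(2^k-1)})$ equations. Another does so with equations of total size $O(kL^{1+2/k})$. Both use polynomially many evaluations and arithmetic operations.
\end{thm}

For the converse we give algorithms more power. An \emph{admissible algorithm} knows the constraints and learns about the costs in two ways.
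\begin{itemize}
\item It submits batches of equations $\sum_{m\in J}\min\{\max\{H_m(\theta),\underline c_m\},\overline c_m\}=c$. The set $J$, the truncation points $\underline c_m\le\overline c_m$ and the right side are arbitrary. The size of such an equation is $|J|$. This form includes the subproblems of \cite{VJM,VGJ}.
\item Before, between and after the batches, it evaluates $g_m$, $g_m'$ and $H_m$ adaptively and free of charge. The number of evaluations need only be bounded by some function of $L$ and $k$.
\end{itemize}
Other computation is unrestricted. A deterministic algorithm must output $y^*$. A randomized algorithm must do so with probability at least $2/3$ on every instance, and is charged its worst-case expected cost.

\begin{thm}
\label{thm:lower}
For each fixed $k$, every entry of (\ref{eqn:table}) is, up to a constant factor, a lower bound for admissible algorithms with $k$ iterations. This holds already for instances that satisfy all the hypotheses of \cite{PS}.
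\end{thm}

\begin{corollary}
\label{cor:cap}
Suppose that an iteration may solve at most $L$ equations, as in \cite{PS}.
\begin{itemize}
\item With randomization, $O(1)$ iterations suffice in expectation. Alternatively, $O(\log\log L)$ iterations and equations of total size $O(L)$ suffice in expectation.
\item Without randomization, the optimal number of iterations is $\log_2\log_2L\pm O(1)$.
\end{itemize}
\end{corollary}

\section{Examples}
\label{sec:examples}

\begin{example}[Sum capacity with unordered noise]
Let $g_m(y)=-\log(1+y/\sigma_m^2)$. In terms of the water level $\mu=-1/\theta$, the function $H_m$ is $\mu-\sigma_m^2$ truncated to $X_m$. Every equation is therefore an ordinary water-filling problem. Take $L=4$, $\sigma^2=(2,1,3,1)$, $(A_1,\dots,A_4)=(1,4,4,5)$, $B_1=B_2=B_3=6$ and $X_m=[0,6]$. The slope condition of \cite{PS} fails here.
\end{example}

Let $k=2$, and suppose that Step 2(a) selects only the candidate $(A_1,A_3)$. Its root is $\mu=7/2$. All four water levels are at most $7/2$, so there is still one piece. Step 2(c) may deactivate $A_1$, because $F_{13}(b)=A_3-A_1$, and then $A_3$, because $F_{23}(a)=A_3-A_2$. Step 3 solves $F_{02}=4$, $F_{24}=1$ and $F_{04}=5$, with roots $\mu=7/2$, $2$ and $3$. Step 4 finds the water levels $(7/2,7/2,2,2)$ and outputs $y^*=(3/2,5/2,0,1)$.

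\begin{example}[Minimum power]
Let $g_m(y)=\sigma_m^2/(1-y)$ on $X_m=[0,1]$, with $g_m(1)=+\infty$, as in \cite{VA,PS}.
\end{example}

Here $H_m(\theta)=1-\sigma_m/\sqrt\theta$ for $\theta\ge\sigma_m^2$, and $H_m(\theta)=0$ otherwise. A binary search among the $\sigma_m^2$ finds the terms of an equation that are nonzero at its root, and the root then has a closed form. By Theorem \ref{thm:main}, three batches of such computations give the optimum. This remains true for any order of the $\sigma_m$ and with upper bounds on the partial sums.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

A \emph{run} is a maximal interval of indices with a common level.

\begin{lemma}
\label{lem:levels}
The levels exist and have the following properties.
\begin{itemize}
\item[(a)] $y_m^*=H_m(\lambda_m)$.
\item[(b)] If $\lambda_l>\lambda_{l+1}$ then $Y_l^*=A_l$. If $\lambda_l<\lambda_{l+1}$ then $Y_l^*=B_l$.
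\item[(c)] If $\ii{u+1}{v}$ is a maximal interval of indices whose levels lie in an interval $\mathcal W$, then $P_u=Y_u^*$ and $Q_v=Y_v^*$ throughout $\mathcal W$.
\item[(d)] The level of a run $\ii{i+1}{j}$ is the root of $F_{ij}(\theta)=Y_j^*-Y_i^*$.
\end{itemize}
\end{lemma}

\begin{proof}
For any feasible point, induction gives $P_l(-\infty)\le Y_l\le Q_l(-\infty)$, and the reverse inequalities at $+\infty$. Hence $\phi_m(-\infty)\le0\le\phi_m(+\infty)$. So $\lambda_m$ exists and $\phi_m(\lambda_m)=0$.

By (\ref{eqn:PQ}), the equality $\phi_m=0$ implies $P_m=Q_m$ and $P_{m-1}=Q_{m-1}$. For $0<l<L$, the increasing function $P_l$ and the decreasing function $Q_l$ therefore agree at both $\lambda_l$ and $\lambda_{l+1}$. They must have the same value at these two points; call it $Y_l$. Put $Y_0=0$ and $Y_L=A_L$. Then $y_m:=Y_m-Y_{m-1}=H_m(\lambda_m)$, and $y$ is feasible.

If $Y_l>A_l$, then $P_l(\lambda_{l+1})=Y_l$ forces $P_{l-1}+H_l\ge Y_l=Q_l$ at $\lambda_{l+1}$. Thus $\lambda_l\le\lambda_{l+1}$. If $Y_l<B_l$, then $Q_{l+1}-H_{l+1}\le Y_l=P_l$ at $\lambda_l$, and thus $\lambda_{l+1}\le\lambda_l$. So $y$ has property (b).

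Let $y'$ be feasible. If all levels are finite, the definition of $H_m$ and (b) give
\[
G(y')-G(y)\ \ge\ \sum_{m=1}^L\lambda_m(y_m'-y_m)\ =\ \sum_{l=1}^{L-1}(\lambda_l-\lambda_{l+1})(Y_l'-Y_l)\ \ge\ 0 .
\]
On a run $\ii{i+1}{j}$ of level $+\infty$ we have $Y_j'-Y_i'\ge A_j-B_i=Y_j-Y_i$ and $y_m=\max X_m$. Hence $y'=y$ on that run. The same holds on a run of level $-\infty$. The display therefore remains valid when the infinite levels are replaced by finite numbers beyond all the other levels. This proves (a) and (b).

For (c), we may assume $u>0$. If $\lambda_u$ lies below $\mathcal W$, then $P_u(\lambda_u)=Y_u^*=B_u$, and $P_u$ cannot rise further. If $\lambda_u$ lies above $\mathcal W$, then $P_u(\lambda_u)=Y_u^*=A_u$, and $P_u$ cannot fall further. The argument for $Q_v$ is the same, using $\lambda_{v+1}$.

For (d), let $\lambda$ be the level of the run. The equation holds at $\lambda$. Suppose that it also holds at some $\theta<\lambda$. Then every $H_m$ of the run is constant on $[\theta,\lambda]$. Move $\theta$ towards $\lambda$ until $[\theta,\lambda]$ excludes the levels of the adjacent runs. By (c), $P_i(\theta)=Y_i^*$ and $Q_j(\theta)=Y_j^*$. Then (\ref{eqn:PQ}) gives $P_{j-1}(\theta)=Y_{j-1}^*$ and $\phi_j(\theta)=0$, contrary to the definition of $\lambda_j$.
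\end{proof}

Consider an iteration $t<k$. Let $\Lambda_m$ be the sum of $p_t(e)$ over those candidates at the start of the iteration whose roots lie strictly between the endpoints of the new window of $\lambda_m$. A candidate that survives Step 2(c) satisfies (\ref{eqn:straddle}). It therefore contributes to $\Lambda_m$ for every $m$ in its new piece.

\begin{lemma}
\label{lem:sampling}
Conditionally on the earlier iterations, $\E\Lambda_m\le2$ and $(\E\Lambda_m^2)^{1/2}\le3$.
\end{lemma}

\begin{proof}
List the candidates with root at least $\lambda_m$ in increasing order of root. This list does not depend on the current sample. Its members that contribute to $\Lambda_m$ form an initial segment, and none of them was selected. If their contribution exceeds $x$, then nothing was selected from the shortest initial segment of total weight more than $x$. This has probability $\prod(1-p_t(e))\le\exp(-x)$. The contribution therefore has mean at most $1$ and second moment at most $2$. The same holds for the roots below $\lambda_m$, listed in decreasing order.
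\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Correctness.} Let $\mathcal R$ be the product of the feasible sets of the reduced problems. Initially $\mathcal R$ is the set (\ref{eqn:constraints}), and by Lemma \ref{lem:levels} it always contains $y^*$. Step 2(b) can only shrink $\mathcal R$: the intervals $[H_m(a),H_m(b)]$ shrink, and a bound at an end $l$ is implied by $Y_l=Y_l^*$.

Step 2(c) leaves $\mathcal R$ unchanged. Indeed, the intervals imply $F_{ij}(a)\le Y_j-Y_i\le F_{ij}(b)$. If $F_{ij}(a)\ge A_j-A_i$, then $Y_i\ge A_i$ implies $Y_j\ge A_j$. If $F_{ij}(b)\le A_j-A_i$, then $Y_j\ge A_j$ implies $Y_i\ge A_i$. For upper bounds the two implications run in the opposite directions. Thus $y^*$ minimizes $G$ over $\mathcal R$, and its restriction to each piece solves the reduced problem.

The value $\tilde H_m(\theta)$ is that of $H_m$ at the projection of $\theta$ onto $[a,b]$. Apply Lemma \ref{lem:levels}(b),(d) to a reduced problem. Each of its levels is the root of an equation of Step 3, with $\tilde H_m$ in place of $H_m$, whose right side is attained. If $F_{ij}(a)\ge c'-c$, this root is $-\infty$. Otherwise it lies in $(a,b]$ and equals the root found in Step 3. So Step 4 finds the levels of the reduced problems, and outputs $y^*$.

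\emph{Evaluations.} To find the pieces, compare every $\lambda_m$ with the median of $T$. Split the indices into maximal intervals with equal outcome, and continue in each with the appropriate half of $T$. By Lemma \ref{lem:levels}(c), the recursion (\ref{eqn:PQ}) can be run inside each interval separately. Each of the $O(\log L)$ stages thus takes $L$ evaluations. Step 4 is done in the same way, and Step 2(c) needs only the values $H_m(a)$ and $H_m(b)$.

\emph{The last iteration.} In a piece with $q_A$ active lower bounds and $q_B$ active upper bounds, Step 3 solves at most
\begin{equation}
\label{eqn:last}
\tfrac12(q_A+q_B+2)^2\le(q_A+1)^2+(q_B+1)^2
\end{equation}
equations. The sum over all pieces is $O(L+M)$, where $M$ is the number of surviving candidates. For $k=1$ this is $O(L^2)$.

\emph{Rule I.} A candidate $e$ involves $d(e)$ indices of its piece. By Lemma \ref{lem:sampling},
\begin{equation}
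\label{eqn:weighted}
\E\sum_{e\text{ survives iteration }t}p_t(e)\,d(e)\ \le\ \sum_{m=1}^L\E\Lambda_m\ \le\ 2L .
\end{equation}
The first iteration solves at most $2L\sum_d d^{-2}<4L$ equations in expectation. Since $p_1(e)d(e)=p_2(e)$, inequality (\ref{eqn:weighted}) for $t=1$ bounds the expected number in the second iteration by $2L$. Since $p_2(e)d(e)=1$, the case $t=2$ gives $\E M\le2L$.

\emph{Rule II.} For each of the $S$ values of $\ell$, at most $2L\ell$ candidates have $\ell(d(e))=\ell$. So the first iteration solves at most $2L\sqrt S$ equations in expectation.

Consider a new piece with $D\ge2$ indices and $q$ active bounds on a given side. Let $\Lambda$ be the common value of $\Lambda_m$ on the piece. Choose $\ell\in\{2,4,16,\dots\}$ with $\ell\le D\le\ell^2$. Cut the piece into at most $2D/\ell$ intervals of at most $\ell$ indices, containing $q_1,q_2,\dots$ of these bounds. Two bounds in one interval form a surviving candidate with $p_1(e)\ge1/(\sqrt S\ell)$. Hence $\sum_s q_s(q_s-1)\le2\sqrt S\ell\Lambda$. Using the Cauchy--Schwarz inequality and $q_s^2\le1+2q_s(q_s-1)$, we get
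\[
q^2\le\frac{2D}{\ell}\sum_sq_s^2\le\frac{2D}{\ell}\Big(\frac{2D}{\ell}+4\sqrt S\ell\Lambda\Big)\le4D+8\sqrt S\,D\Lambda .
\]
The sum of $D\Lambda$ over the pieces is at most $\sum_m\Lambda_m$. So $\E M=O(L\sqrt S)$, and $S=O(\log\log L)$.

\emph{Rule III.} In iteration $t<k$, a given $H_m$ occurs in at most $2\nu_t^2$ candidates of nonzero probability. The expected size of the batch is thus at most $2L\nu_t^2p_t\le50\cdot2^{t-k}Lw$. These bounds sum to $O(Lw)$.

Fix $m$ and a side. Let $q^{(t)}$ be the number of active bounds on that side in the piece of $m$ after iteration $t$. Among consecutive pairs of these bounds, at most $q^{(t-1)}/\nu_t$ had ranks differing by more than $\nu_t$. Each of the other pairs contributes $p_t$ to $\Lambda_m$. Therefore
\[
q^{(t)}\le1+q^{(t-1)}/\nu_t+\Lambda_m/p_t .
\]
Write $\|\cdot\|$ for the root mean square. We claim that $\|q^{(t)}\|\le8/p_t$. This holds for $t=0$, where the formula for $p_t$ gives $p_0=2^{-k}/L$. Since $p_{t-1}\nu_t\ge2p_t$ and $p_t\le1$, induction and Lemma \ref{lem:sampling} give $\|q^{(t)}\|\le1+4/p_t+3/p_t\le8/p_t$. In particular $\|q^{(k-1)}\|\le16\sqrt w$. By (\ref{eqn:last}), $H_m$ occurs in $O(w)$ equations of Step 3 in expectation. Summing over $m$ completes the proof. \qed

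\subsection{Proof of Theorem \ref{thm:det}}

\begin{lemma}
\label{lem:proj}
Let $f$ be a composition of projections of $[-\infty,+\infty]$ onto compact real intervals, and let $f^*$ be their composition in the opposite order. Then $f$ is the projection onto $[f(-\infty),f(+\infty)]$. Moreover, for all $x,x'$:
\begin{itemize}
\item[(i)] the truth of $f(x)\ge x'$ is unchanged if $x$ is replaced by $+\infty$ when $x\ge f^*(x')$, and by $-\infty$ otherwise;
\item[(ii)] the truth of $x\ge f^*(x')$ is unchanged if $x'$ is replaced by $-\infty$ when $f(x)\ge x'$, and by $+\infty$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
If the intervals have no common point, then $f$ and $f^*$ are constant and the claims are trivial. Otherwise both are the projection onto the intersection $[a,b]$. The inequality $f(x)\ge x'$ depends on $x$ only if $a<x'\le b$. In that case it is equivalent to $x\ge x'$, and $f^*(x')=x'$. The inequality $x\ge f^*(x')$ depends on $x'$ only if $a\le x<b$. In that case it is equivalent to $x\ge x'$, and $f(x)=x$.
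\end{proof}

There are $n:=L+1$ \emph{positions} $l\in\ii{0}{L}$. Position $l$ has two \emph{curves}, $A_l-F_{0l}(\theta)$ and $B_l-F_{0l}(\theta)$. For fixed $\theta$, associate with $l$ the projection onto the interval between its curves. For an interval $V$ of positions, let $f_V$ apply these projections from left to right, and let $f_V^*$ apply them from right to left. For empty $V$ both are the identity. By (\ref{eqn:PQ}), $P_l-F_{0l}$ and $Q_l-F_{0l}$ are the values of the constant maps $f_{\ii{0}{l}}$ and $f^*_{\ii{l}{L}}$. So $\phi_m(\theta)\ge0$ is equivalent to the statement
\[
\chi_m:\qquad f_{\ii{0}{m-1}}(+\infty)\ \ge\ f^*_{\ii{m}{L}}(-\infty).
\]
The statements $\chi_0$ and $\chi_{L+1}$ also make sense, and are always true.

The four functions $f_V(\pm\infty)$ and $f_V^*(\pm\infty)$ of $\theta$ are the \emph{profiles} of $V$. They are built from the curves of $V$ by maxima and minima. Let $V$ lie to the left of $V'$, let $R,R'$ be profiles of $V,V'$, and let $l=\max V$. Then $R+F_{0l}$ is increasing and $R'+F_{0l}$ is decreasing. Hence $R-R'$ is continuous and increasing.

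\emph{The algorithm.} Choose positive integers $\nu_1,\dots,\nu_k$ with product at least $n$, and put $s_t:=\nu_1\cdots\nu_t$. Cut the positions into consecutive \emph{$t$-blocks} of $s_t$ positions, the last possibly shorter. Let $T$ consist of $\pm\infty$ and the roots found so far. A \emph{cell} is an interval $[a,b)$ between consecutive points of $T$. We maintain the following invariant, which is trivial for $t=0$: after iteration $t$, each profile of each $t$-block coincides on the closure of each cell with a single known curve.

In iteration $t$, take any two $(t-1)$-blocks in a common $t$-block, a profile $R$ of the left one, and a profile $R'$ of the right one. Evaluate $R-R'$ on $T$. Either the truth of $R\ge R'$ does not depend on $\theta$, or exactly one cell has $R(a)<R'(a)$ and $R(b)\ge R'(b)$. On the closure of this cell $R-R'=F_{ij}-c$ for known $i,j,c$. Submit the equation $F_{ij}(\theta)=c$. Its root is the least $\theta$ with $R\ge R'$.

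Once these roots are added to $T$, all the comparisons $R\ge R'$ are constant on every cell. Let $V$ be a union of consecutive $(t-1)$-blocks inside a $t$-block. To compute a profile of $V$, pass $\pm\infty$ through its blocks in turn. By Lemma \ref{lem:proj}, each block projects the current value between two of its own profiles. The value is therefore always a profile of one of the blocks, and the comparisons decide which one. So on each cell, each profile of $V$ equals one fixed profile of a block in $V$. By continuity, the invariant is preserved.

\emph{Correctness.} We claim that after iteration $k$ every $\chi_m$ is constant on every cell. Then $\lambda_m\in T$, so evaluating $\phi_m$ on $T$ gives $\lambda_m$ and $y_m^*$.

We prove the claim for the first positions of the $t$-blocks, by downward induction on $t$. It holds for $\chi_0$ and $\chi_{L+1}$. Let $V=\ii{u}{v}$ be a $t$-block, so that $\chi_u$ and $\chi_{v+1}$ are constant on cells. Let $m\in\ii{u+1}{v}$ be the first position of a $(t-1)$-block. Put $V_1=\ii{u}{m-1}$, $V_2=\ii{m}{v}$, $x=f_{\ii{0}{u-1}}(+\infty)$ and $x'=f^*_{\ii{v+1}{L}}(-\infty)$. The statements $\chi_u,\chi_m,\chi_{v+1}$ read
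\[
x\ge f_V^*(x'),\qquad f_{V_1}(x)\ge f_{V_2}^*(x'),\qquad f_V(x)\ge x' .
\]
By Lemma \ref{lem:proj}(i), applied to $V_1$ and to $V$, we may replace $x$ in the last two by the infinite value determined by $\chi_u$. By Lemma \ref{lem:proj}(ii), applied to $V_2$, we may then replace $x'$ in $\chi_m$ by the infinite value determined by $\chi_{v+1}$. On a cell, $\chi_m$ thus compares a fixed profile of $V_1$ with a fixed profile of $V_2$. This is one of the comparisons of iteration $t$, so it is constant.

\emph{Cost.} Iteration $t$ solves nothing if $s_{t-1}\ge n$. Otherwise it treats at most $n\nu_t/s_{t-1}$ pairs of blocks. Each pair gives at most $16$ equations, of size less than $s_t$. Let $\kappa:=\lceil n^{1/(2^k-1)}\rceil$ and $\nu_t:=2\kappa^{2^{t-1}}$. Then $s_t=2^t\kappa^{2^t-1}$, and the number of equations is at most $\sum_t16n\kappa\,2^{2-t}\le64n\kappa$. With $\nu_t:=\lceil n^{1/k}\rceil$ instead, the total size is at most $\sum_t16n\nu_t^2=O(kL^{1+2/k})$. \qed

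\subsection{Proof of Theorem \ref{thm:lower}}

Let $L$ be large. Take $X_m=[0,L+1]$, $A_l=l$, and $B_l=L+1$ for $0<l<L$. We specify the costs through the $H_m$. On $[0,L+1]$ these will be piecewise linear and strictly increasing, with $H_m(\theta)=\theta$ outside $(1/2,3/2)$. Put $g_m(y):=\int_0^yH_m^{-1}$. Extended quadratically to $\mathbb R$, these costs are continuously differentiable, strictly convex and have $g_m'(0)=0$. They satisfy all the hypotheses of \cite{PS}.

For $z\in\mathbb R^L$ and $l\in\ii{0}{L}$, write $\Delta_l(z):=\sum_{m\le l}(z_m-1)$. Write $H:=(H_1,\dots,H_L)$.

\begin{lemma}
\label{lem:slack}
Let $1/2<\theta<3/2$. If $i<j$ both minimize $\Delta_l:=\Delta_l(H(\theta))$ over $l$, then $y_m^*=H_m(\theta)$ for $i<m\le j$.
\end{lemma}

\begin{proof}
No bound $B_l$ with $0<l<L$ can be attained, so the levels are decreasing in $m$. Let $l$ and $l'$ count the indices with $\lambda_m>\theta$ and with $\lambda_m\ge\theta$, respectively. By Lemma \ref{lem:levels}(b), $Y_l^*=l$ and $Y_{l'}^*=l'$. If $l>i$, then $0\ge(Y_l^*-l)-(Y_i^*-i)>\Delta_l-\Delta_i\ge0$. If $l'<j$, then $0\le(Y_j^*-j)-(Y_{l'}^*-l')<\Delta_j-\Delta_{l'}\le0$. Both are impossible, so $\lambda_m=\theta$ for $i<m\le j$.
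\end{proof}

\subsubsection*{The construction}

We build $H$ by adding random bumps on smaller and smaller intervals. A \emph{site} $(\xi,\eta,z,I)$ has a \emph{zone} $[\xi-\eta,\xi+\eta]$ on which the current functions are $H_m(\theta)=z_m+\theta-\xi$. Its set $I$ consists of even positions, each of which minimizes $\Delta_l(z)$. We start from $H_m(\theta)=\theta$ and a single site with $\xi=1$, $\eta=1/2$ and $z_m=1$. Its set consists of all $n_0:=\lfloor L/2\rfloor+1$ even positions.

Fix a continuous piecewise linear $\psi$ that vanishes outside $(-1,1)$, equals $1$ on $[-1/2,1/2]$, and has integral zero. Fix a small $\delta>0$. At a site put $\varepsilon:=\delta\eta$. Each of the following operations replaces the site by new sites of radius $\eta':=\delta\varepsilon$.
\begin{itemize}
\item \emph{Refining to a nonempty $I'\subseteq I$.} Draw $\tau$, and $U_l$ for $l\in\ii{0}{L}\setminus I'$, independently and uniformly from $[0,1]$. Put $U_l=0$ for $l\in I'$. Add $\varepsilon(U_m-U_{m-1}-\tau)\,\psi((\theta-\xi)/\eta)$ to $H_m$. The new site has $\xi'=\xi+\varepsilon\tau$, $z_m'=z_m+\varepsilon(U_m-U_{m-1})$ and set $I'$. It is a site because $\Delta_l(z')=\Delta_l(z)+\varepsilon(U_l-U_0)$.
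\item \emph{Splitting by an even $D\le L$.} Add $(\varepsilon/L)\lceil m/D\rceil\,\psi((\theta-\xi)/\eta)$ to $H_m$. For each $\gamma=1,\dots,\lfloor L/D\rfloor$ there is a new site with $\xi'=\xi-\varepsilon\gamma/L$, $z_m'=z_m+(\varepsilon/L)(\lceil m/D\rceil-\gamma)$ and set $I\cap\ii{(\gamma-1)D+1}{\gamma D}$. It is a site because $\sum_{m\le l}(\lceil m/D\rceil-\gamma)$ is least for $l$ in this range.
\end{itemize}
For small $\delta$, the new zones are disjoint and lie where $\psi=1$. Hence the sloping parts of different bumps do not overlap, and all slopes are $1+O(\delta)>0$. Later operations change $H_m$ only inside the current zones. They change $g_m'$ only inside the images $[z_m-\eta,z_m+\eta]$ of these zones. The same is true of $g_m$, because $\psi$ has integral zero.

Fix an admissible algorithm. Let $N$ and $W$ bound its expected number of equations and their expected total size; we may assume $N<\infty$. By padding, assume that it submits exactly $k$ batches, and makes exactly $E$ evaluations before each batch and before its output. We carry out the construction alongside the algorithm, so that no answer is changed by later operations.

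\emph{At an evaluation}, refine every site with $I'=I$. The number $\xi'$ contains a fresh uniform term of range $\varepsilon$. So does each $z_m'$, because one of $m-1,m$ is odd. Except with probability $2\delta$ per site, the argument of the evaluation therefore misses the new zone, or its image in the case of $g_m$ or $g_m'$. The answer is then final.

\emph{At a batch}, first refine every site with $I'=I$. Except with probability $4L\delta$ per site and equation, no truncation point lies in the corresponding image. On each zone, the left side of an equation is then $\sum_{m\in J'}H_m$ plus a constant, for some $J'\subseteq J$, whatever is done later. The root is already final unless the left side is below $c$ at the left end of some zone and at least $c$ at its right end. By monotonicity this happens for at most one site, and there $J'\ne\emptyset$. Let $\ii{i+1}{j}$ be the first maximal interval of $J'$. We say that the equation is \emph{aimed at} the pair $\{i,j\}$ of that site. Its size is at least $j-i$.

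We may now split a site; an equation aimed at it is then aimed at the same pair of each new site. Finally we refine each site to a subset $I'$, to be specified below. If an aimed pair is not contained in $I'$, then $\sum_{m\in J'}z_m'$ contains a fresh uniform term $-\varepsilon U_i$ or $\varepsilon U_j$. Except with probability $2L\delta$, the left side then avoids the value $c$ on the new zone, and later operations there cannot move the root. If an aimed pair is contained in $I'$, the site is \emph{hit}. In that case we perform all its remaining operations at once and discard it. All roots are now final, and we return them.

\emph{After the output}, refine every remaining site once more with $I'=I$.

Call each of the exceptional events above an \emph{accident}. We count aims and hits only up to the first accident. There are at most $L$ sites, so an accident has probability $O(\delta L^2(kE+N))$. Choose $\delta$ to make this less than $1/6$.

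Suppose that there is no accident, and that a site with two positions $i<j$ in its set is never hit. By Lemma \ref{lem:slack}, $y_{i+1}^*$ is the coordinate $z'_{i+1}$ produced by the last refinement. Since $i+1$ is odd, this coordinate has a continuous distribution given the output. The output is therefore wrong almost surely.

Against a randomized algorithm, we choose the sets $I'$ by a random rule fixed in advance, which always leaves at least two positions. The instance is then independent of the algorithm's coins, and the procedure above merely reveals it gradually. Since the algorithm succeeds with probability at least $2/3$, we conclude that
\begin{equation}
\label{eqn:allhit}
\text{with probability at least $1/2$, every site is hit.}
\end{equation}
Against a deterministic algorithm, we choose $I'$ after seeing the aimed pairs, so that there is no hit. The final set then cannot have two positions.

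We need one more device. To \emph{thin} $I$ by an integer $\nu\le|I|$, cut it into consecutive groups of $\nu$ elements and discard the remainder. Then keep one uniformly random element from each of the first, third, fifth, \dots\ groups, independently. At least $|I|/(3\nu)$ elements are kept. The least distance between elements grows by a factor of at least $\nu$. Any given pair is kept with probability at most $\nu^{-2}$.

\subsubsection*{Randomized algorithms}

\emph{Total size.} Use one site, and at batch $t$ thin by $\nu_t:=\lfloor w^{\rho_{k-t}/2}/12\rfloor$. Since $\sum_{r=0}^{k-1}\rho_r/2=\rho_k-1$, we have $\nu_1\cdots\nu_k\le L/12^k$. So at least $4^k/2\ge2$ positions remain. An equation that hits at batch $t$ has size at least $\nu_1\cdots\nu_t$. A hit at that batch therefore has probability at most $W/(\nu_1\cdots\nu_t\cdot\nu_t^2)$. For fixed $k$, the denominator has order $w^{\rho_k-\rho_{k-t}}w^{\rho_{k-t}}=Lw$. By (\ref{eqn:allhit}), $W=\Omega(Lw)$.

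\emph{Number of equations, $k=1$.} In the same construction $\nu_1=\lfloor L/12\rfloor$, and a hit has probability at most $N/\nu_1^2$. Hence $N=\Omega(L^2)$.

\emph{Number of equations, any $k$.} Split by $D=4$ before the algorithm starts, and always take $I'=I$. There are $\lfloor L/4\rfloor$ sites, each with two positions, and an equation hits at most one of them. Hence $N\ge\frac12\lfloor L/4\rfloor$.

\emph{Number of equations, $k=2$.} Put $x:=\lceil\sqrt{\log_2\log_2L}\,\rceil$. Consider the numbers $\nu=2^{4^s}$, with $s$ an integer, that satisfy $2x\le\nu\le L^{1/4}$. There are $\Omega(x^2)$ of them. For each put $D:=2x\nu^2\le\nu^3$. The ranges $[\nu,D]$ are disjoint.

Keep a single site until the aims of the first batch are determined. The distribution of these aims does not depend on $\nu$. We can therefore fix $\nu$ so that, in expectation, $O(N/x^2)$ equations of the first batch are aimed at pairs with $j-i\in[\nu,D]$.

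At the first batch, split by $D$ and thin each of the $\lfloor L/D\rfloor$ sets by $\nu$. These sets are disjoint, so an equation hits at most one site. It can do so only if $j-i\in[\nu,D]$, and then with probability at most $\nu^{-2}$. The expected number of hits is thus $O(N/(x\nu)^2)$.

Each set now has at least $D/(6\nu)=x\nu/3$ positions. At the second batch, refine each remaining site to a uniformly random pair of its positions. The expected number of hits is again $O(N/(x\nu)^2)$. By (\ref{eqn:allhit}), the expected total is at least $\frac12\lfloor L/D\rfloor\ge L/(8x\nu^2)$. Hence $N=\Omega(Lx)$.

\subsubsection*{Deterministic algorithms}

Use one site, and let $n_t$ be the size of its set after batch $t$.

\emph{Number of equations.} Suppose that no batch has more than $N'$ equations. By Tur\'an's theorem, a graph with $n$ vertices and at most $N'$ edges has an independent set of at least $n^2/(2N'+n)$ vertices. Let $I'$ be such a set in the graph of aimed pairs on $I$. Then $n_t\ge n_{t-1}^2/(2N'+n_0)$. As $n_k\le1$, this gives
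\begin{equation}
\label{eqn:turan}
(2N'+n_0)^{2^k-1}\ge n_0^{2^k},
\end{equation}
and hence $N'=\Omega(L^{1+1/(2^k-1)})$.

\emph{Total size.} Put $\nu:=\lfloor L^{1/k}/24\rfloor$, and suppose that $W\le n_0\nu^2/6^k$. We maintain $n_t\ge n_0/(6\nu)^t$, with distances at least $\nu^t$ between positions. Thinning by $\nu$ at batch $t$ gives these distances and keeps at least $2n_0/(6\nu)^t$ positions. The expected number of aimed pairs among them is at most $W/\nu^{t+2}\le n_0/(6\nu)^t$. Choose an outcome with no more pairs than this, and obtain $I'$ by deleting one position from each pair. In the end $n_k\ge n_0/(6\nu)^k\ge2$, a contradiction. Hence $W=\Omega(L^{1+2/k})$. \qed

\subsection{Proof of Corollary \ref{cor:cap}}

An algorithm with $k$ iterations and $N$ equations can be run in at most $k+N/L$ iterations of at most $L$ equations each. The first statement follows from Rule I, and from Rule III with $k=\lceil\log_{3/2}(1+\log_2L)\rceil$, for which $w\le2$.

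For the second statement, Theorem \ref{thm:det} with $k=\lceil\log_2(1+\log_2L)\rceil$ gives $N=O(L)$. Conversely, (\ref{eqn:turan}) holds for every $k$. With $N'=L<2n_0$ it gives $5^{2^k}\ge n_0$, that is, $k\ge\log_2\log_2L-O(1)$. \qed

\end{document}
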